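# Lower Bounds in Function Learning for Arbitrary Algorithms and Large Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mendelson showed that if a target has two best approximations in a Donsker class, then the uniform error rate of empirical minimization is at least of order $1/\sqrt k$. We prove that on a nonatomic space this bound holds for every algorithm that selects a member of the class, every bounded class, every sample size, and every $p$-loss with $1<p<\infty$. The targets are noiseless and lie in an arbitrarily small uniform ball. For the squared loss, the asymptotic constant is at least a multiple of the Gaussian width of the set of best approximations, and we find the optimal multiple. For empirical minimization on an arbitrary space, we replace the Donsker assumption by the Glivenko–Cantelli property and obtain a constant that does not depend on the size of the class.**

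***Index Terms*—Empirical minimization, function learning, Gaussian width, minimax lower bounds, statistical learning theory.**

## I. Introduction

This note concerns the error rate that can be guaranteed in function learning when some target has more than one best approximation.

The setting is as follows. Let $X$ be distributed according to a probability measure $\mu$ on $\Omega$, let $F$ be a class of measurable functions bounded by 1, and fix $1<p<\infty$. For a bounded random variable $Y$, the excess risk of $f\in F$ is
$$\mathcal E_Y(f)=\mathbb E|f(X)-Y|^p-\inf_{g\in F}\mathbb E|g(X)-Y|^p .$$
An *algorithm* is a measurable, possibly randomized, rule that receives $k$ independent copies of $(X,Y)$ and returns some $\hat f\in F$. In the *agnostic* problem, $Y$ is arbitrary. In *function learning*, $Y=S(X)$ for an unknown target function $S$, and we write $\mathcal E_S$. Empirical minimization returns a minimizer of $\sum_{i\le k}|f(X_i)-S(X_i)|^p$.

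Denote by $V(T)$ the set of best approximations of a function $T$ in $F$ with respect to the $L_p(\mu)$ norm, and put $\ell_f=|f-T|^p$. The result we improve is due to Mendelson.

*Theorem 1.1 [10]:* Let $2\le p<\infty$, let $F$ be $\mu$-Donsker, and let $\mathcal T\supset F$ be convex and uniformly bounded. Suppose that some $T\in\mathcal T$ has best approximations $f_1,f_2$ with $\mu(\ell_{f_1}\ne\ell_{f_2})>0$. Then there are $c>0$ and $k_0$, depending on the problem and in particular on $F$, such that empirical minimization satisfies
$$\sup_{S\in\mathcal T}\mathbb E\,\mathcal E_S(\hat f)\ge \frac c{\sqrt k}\qquad(k\ge k_0).$$

The requirement that the two losses differ is imposed in [10, Sec. II-A]. The bad targets are $(1-\lambda)T+\lambda f_*$, where $f_*\in V(T)$ and $\lambda\sim1/\sqrt k$.

Two other results are close to ours. Lee, Bartlett, and Williamson [9] obtained the rate $1/\sqrt k$ for every algorithm, but in the agnostic problem, for the squared loss, and for compact classes (see [10, Th. 1.1] for the corrected statement).

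Lecué and Mendelson [8] sharpened the constant in Theorem 1.1 for $p=2$. Let $(G_f)$ be the isonormal Gaussian process on $L_2(\mu)$. The Gaussian width $w(A)$ is the supremum of $\mathbb E\max_{f\in A_0}G_f$ over finite sets $A_0\subset A$. They showed that, with constant probability, the excess risk of empirical minimization is at least of order
$$\delta^2\,\|T-f_*\|_2\,\frac{w(Q)}{\sqrt k},\qquad Q=\{\ell_f-\ell_{f_*}:f\in V(T)\}.\tag{1.1}$$
Here $\delta$ is a radius at which the oscillation of the empirical process around $f_*$ is small compared with $w(Q)$. Such a radius may be tiny, and outside Donsker classes it need not exist. The authors of [8] suggest that the factor $\delta^2$ should not be present.

Our first result needs no assumption on the algorithm or on the size of the class. Let
$$\mathcal R_k(T,\eta)=\inf_{\text{algorithms}}\ \sup_{S:\,|S-T|\le\eta}\mathbb E\,\mathcal E_S(\hat f)$$
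be the best error rate over noiseless targets within uniform distance $\eta$ of $T$. The algorithm may depend on $F$, $\mu$, $T$, and $\eta$. Throughout, $T$ is bounded by $R\ge1$, $V(T)$ is nonempty, and $r=\max\{p,2\}$.

*Theorem 1.2:* There is $c>0$, depending only on $p$ and $R$, with the following property. Let $\mu$ be nonatomic, let $f_1,f_2\in V(T)$, and set $\Delta=\|f_1-f_2\|_p$. Then for all $\eta>0$ and $k\ge1$,
$$\mathcal R_k(T,\eta)\ge \frac{c\,\min\{\eta,\Delta\}\,\Delta^{2r}}{\sqrt k}.$$

For the squared loss, we can say how the constant depends on $V(T)$. Set
$$\varphi=\frac{1+\sqrt5}2,\qquad \kappa=\varphi^{-5/2}\approx0.3003 .$$

*Theorem 1.3:* Let $p=2$ and let $\mu$ be nonatomic.

1) For every $F$ and every $\eta>0$,
$$\liminf_{k\to\infty}\sqrt k\,\mathcal R_k(T,\eta)\ge 2\kappa\eta\,w(V(T)).$$

2) If $F$ is $\mu$-Donsker and closed in $L_2(\mu)$, then
$$\limsup_{\eta\to0}\ \limsup_{k\to\infty}\frac{\sqrt k}{\eta}\,\mathcal R_k(T,\eta)\le4\,w(V(T)).$$

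3) Part 1) is false if $\kappa$ is replaced by any larger number.

By the Sudakov–Fernique inequality, $w(Q)\le2(R+1)w(V(T))$. Taking $R=\eta=1$, we see that every algorithm has an asymptotic error rate of at least $0.15\,w(Q)/\sqrt k$ over targets bounded by 2. Thus both extra factors in (1.1) disappear. Unlike (1.1), this is a bound in expectation, and its targets range over a ball rather than a segment.

The last result keeps the setting of Theorem 1.1: the measure is arbitrary and the bad targets lie on segments. Let
$$\mathrm{Rad}_k(F)=\mathbb E\sup_{f\in F}\frac1k\sum_{i=1}^k\omega_if(X_i),$$
where the $\omega_i$ are independent random signs.

*Theorem 1.4:* There are $c_1,c_2,c_3>0$, depending only on $p$ and $R$, with the following property. Let $M\ge2$, and let $f_1,\dots,f_M\in V(T)$ satisfy $\|\ell_{f_i}-\ell_{f_j}\|_2\ge\varepsilon$ for $i\ne j$. Assume that
$$\mathrm{Rad}_k(F)\le c_1\varepsilon^2,\qquad \log M\le c_1\varepsilon^6k.$$
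Then $\lambda=c_2\varepsilon\sqrt{(\log M)/k}$ is at most $1/2$, and there is $j\le M$ such that, with probability at least $1/3$, every empirical minimizer for the target $S=(1-\lambda)T+\lambda f_j$ satisfies
$$\mathcal E_S(\hat f)\ge c_3\,\varepsilon^{r+1}\sqrt{\frac{\log M}k}.$$

Every bounded Glivenko–Cantelli class satisfies $\mathrm{Rad}_k(F)\to0$. The case $M=2$ therefore contains Theorem 1.1 and extends it to non-Donsker classes, such as bounded 1-Lipschitz functions on a cube of dimension at least 3. It also gives more for Donsker classes, since the size of $F$ now affects only $k_0$ and not the constant. Lower bounds of order $\sqrt{(\log M)/k}$ for specially constructed finite classes appear in [7]. We do not claim that the powers of $\Delta$ and $\varepsilon$ are optimal.

One example explains the different hypotheses. Let $F$ consist of the indicators $f_1,f_2$ of the two halves of $[0,1]$, with Lebesgue measure, and let $T=0$. A target that is constant on each half is determined by the sample with probability $1-2^{1-k}$. A learner who knows $\mu$ thus has an exponentially small error on $\mathrm{conv}\{T,f_1,f_2\}$. Hence the ball in Theorem 1.2 cannot be replaced by a general convex set of targets. Collapsing each half to an atom shows that nonatomicity cannot be dropped. Finally, if $F$ is enlarged by all modifications on finite sets, the same learner can interpolate the data and becomes an empirical minimizer. So Theorem 1.1 does require some restriction on $F$.

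We end with notation. Write $Pg=\mathbb Eg(X)$ and $P_kg=k^{-1}\sum_{i\le k}g(X_i)$, and put $b=R+2$. The letters $c,C$ denote positive constants that may vary between occurrences. In Theorem 1.4 and part 2) of Theorem 1.3, we adopt the usual measurability convention that each member of $F$ is the pointwise limit of a sequence from a fixed countable subclass.

## II. Preliminaries

We use uniform convexity in two forms. First, there is $c_p\in(0,1]$ such that, in any $L_p$ space,
$$\|x+y\|_p\le2-2c_p\|x-y\|_p^r\qquad\text{whenever }\|x\|_p,\|y\|_p\le1\tag{2.1}$$
(see [6]). Second, for real $x,y\in[-2b,2b]$ and $0\le\lambda\le1/2$,
$$(1-\lambda)|x|^p+\lambda|y|^p-|(1-\lambda)x+\lambda y|^p\ge c(p,R)\,\lambda|x-y|^r.\tag{2.2}$$
For $\lambda=1/2$, this is Clarkson's inequality when $p\ge2$, and the strong convexity of $|\cdot|^p$ on bounded intervals when $p<2$. The general case follows because the left side is concave in $\lambda$ and vanishes at 0.

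Symmetrization, the contraction principle, and the basic Gaussian inequalities can be found in [2], and the properties of Donsker classes in [13]. We also need the following form of Talagrand's inequality, in which the functions need not be centered.

*Theorem 2.1 [11, Th. 1.4]:* There is an absolute constant $K$ with the following property. Let $\mathcal G$ be a countable class of functions bounded by $U$, let $Z=\sup_{g\in\mathcal G}\sum_{i\le k}g(X_i)$, and let $v\ge\mathbb E\sup_{g\in\mathcal G}\sum_{i\le k}g^2(X_i)$. Then for $s>0$,
$$\Pr(|Z-\mathbb EZ|\ge s)\le K\exp\Big(-\frac1K\min\Big\{\frac{s^2}v,\frac sU\Big\}\Big).$$

### A. An Outline of the Proofs

On a nonatomic space, a rapidly oscillating target imitates label noise. This is a familiar device; see [1] for lower bounds with deterministic labels in classification. It reduces Theorem 1.2 and the lower bound in Theorem 1.3 to agnostic problems.

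When $p\ne2$, adding noise may break the tie between $f_1$ and $f_2$. Moreover, without compactness the noisy problem may have no minimizer at all. We therefore do not look for a new tie. Instead, we show that an accurate algorithm forces the distance to $F$ to be almost midpoint convex at scale $1/\sqrt k$. Starting at $T$ and repeatedly stepping away from an almost nearest point then increases this distance at nearly unit speed. Uniform convexity rules this out, because one cannot move directly away from both $f_1$ and $f_2$. The walk is a discrete relative of arguments from the theory of Chebyshev sets [14].

For Theorem 1.3, we put an asymptotically Gaussian prior on the conditional mean of the noise. The Bayes risk is then a Jensen gap of a convex function. Yang and Yuan [15, Prop. 2.1 and Lemma 3.1] give such a representation for linear optimization in a finite-dimensional Gaussian model, and a lower bound there of $1-1/\sqrt2$ times the Gaussian width.

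For Theorem 1.4, consider the empirical loss gained by moving within a small ball around $f_j$. The proofs in [10] and [8] need this gain to be small on the scale $1/\sqrt k$, which is why they use the Donsker property. We only need its *fluctuations* to be small, and we move the target toward the $f_j$ whose expected gain is least. Concentration of such gains was studied in [3]. Choosing the poorest ball is in the spirit of Talagrand's refinement of Sudakov's minoration [12, Ch. 2].

## III. Detailed Proofs

We begin with the reduction to the agnostic problem.

*Lemma 3.1:* Let $\mu$ be nonatomic, and suppose that an algorithm satisfies $\mathbb E\mathcal E_S(\hat f)\le a$ whenever $|S-T|\le\eta$. Let $Y=y(X,\zeta)$, where $\zeta$ is a random variable independent of $X$, and $y$ is measurable with $|y(x,z)-T(x)|\le\eta$ for all $x,z$. Then the same algorithm, applied to $k$ independent copies of $(X,Y)$, satisfies $\mathbb E\mathcal E_Y(\hat f)\le a$.

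*Proof:* Split $\Omega$ into $N$ cells of measure $1/N$. Take independent copies $\zeta_1,\dots,\zeta_N$ of $\zeta$, and define a random target by $S(x)=y(x,\zeta_n)$ on the $n$th cell. Let $X_0$ be a further independent copy of $X$, and fix $g\in F$. Averaging the hypothesis over $S$ gives
$$\mathbb E\big(|\hat f(X_0)-S(X_0)|^p-|g(X_0)-S(X_0)|^p\big)\le a.$$
The points $X_0,\dots,X_k$ lie in distinct cells except with probability at most $(k+1)^2/N$. Hence the law of $(X_i,S(X_i))_{i=0}^k$ is within $(k+1)^2/N$, in total variation, of the law of $k+1$ independent copies of $(X,Y)$. Since the integrand is bounded, we may let $N\to\infty$. Taking the supremum over $g$ completes the proof. □

### A. Constructing "Bad" Targets for Any Algorithm

In this subsection, $\xi$ is independent of $X$ and has density $\cos^2(\pi s/2)$ on $[-1,1]$. Norms are $L_p$ norms with respect to the law of $(X,\xi)$. The next lemma is an instance of Le Cam's two-point method.

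*Lemma 3.2:* Let $Y_\pm=(S\pm h)(X)+\sigma\xi$, where $S$ is bounded and $|h|\le\sigma/(2\pi\sqrt k)$. If an algorithm has expected excess risk at most $a$ for both $Y_+$ and $Y_-$, then
$$\inf_{f\in F}\big(\mathcal E_{Y_+}(f)+\mathcal E_{Y_-}(f)\big)\le4a.$$

*Proof:* The square root $\psi$ of the density of $\xi$ is absolutely continuous on $\mathbb R$, and $\int(\psi')^2=\pi^2/4$. Therefore
$$\int(\psi(s+v)-\psi(s))^2\,ds\le\pi^2v^2/4.$$
Apply this with $v=2h(x)/\sigma$. The laws $\nu_\pm$ of $(X,Y_\pm)$ then satisfy $\int(\sqrt{d\nu_+}-\sqrt{d\nu_-})^2\le1/(4k)$. This quantity is subadditive under products, and its square root dominates the total variation distance. Thus the measure $\min\{\nu_+^k,\nu_-^k\}$ has mass at least $1/2$. Integrating $\mathcal E_{Y_+}(\hat f)+\mathcal E_{Y_-}(\hat f)$ against it, and over the randomness of the algorithm, gives at most $2a$. □

The following geometric lemma says that the distance to $\{f_1,f_2\}$ grows at less than unit speed in every direction from $T$.

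*Lemma 3.3:* Let $\|T-f_1\|=\|T-f_2\|=\rho$ and $\|f_1-f_2\|=\Delta>0$, and put $\gamma=c_p(\Delta/2\rho)^r\le1$. If $0<\Lambda\le\rho$ and $\|S-T\|\le\Lambda$, then
$$\min_{i=1,2}\|S-f_i\|\le\rho+(1-2\gamma)\Lambda.$$

*Proof:* Set $x_i=(T-f_i)/\rho$ and $z=(S-T)/\Lambda$. Since $\|x_1-x_2\|=\Delta/\rho$, there is $i$ with $\|x_i-z\|\ge\Delta/(2\rho)$. By (2.1),
$$\|S-f_i\|=\|(\rho-\Lambda)x_i+\Lambda(x_i+z)\|\le\rho-\Lambda+\Lambda(2-2\gamma).\qquad\square$$

*Proof of Theorem 1.2:* As $\mathcal R_k(T,\eta)$ is nondecreasing in $\eta$, we may assume that $0<\eta\le\Delta/4$. Let $\rho$ and $\gamma$ be as in Lemma 3.3. Then $\Delta/2\le\rho\le b$ and $\eta\le\min\{1/2,\rho/2\}$. Put
$$t=\frac\eta{2b},\qquad\sigma=\frac{\gamma\rho t}4,\qquad N=\Big\lceil\frac{8\pi b\sqrt k}{\gamma\rho}\Big\rceil,\qquad\tau=\frac tN.$$
These choices give $t\le1/3$, $\sigma\le\eta/2$, and $\tau b\le\sigma/(2\pi\sqrt k)$.

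Fix an algorithm whose expected excess risk is at most $a$ for all targets within $\eta$ of $T$. Define
$$d(S)=\inf_{f\in F}\|S+\sigma\xi-f\|,\qquad a'=\frac{4a}{p(\rho/2)^{p-1}}.$$

We first claim that if $|h|\le\tau b$ and $|S\pm h-T|\le\eta/2$, then
$$d(S+h)+d(S-h)\ge2d(S)-a'.\tag{3.1}$$
Indeed, the variables $Y_\pm$ of Lemma 3.2 are within $\eta$ of $T(X)$. Hence $d(S\pm h)\ge\rho-\eta\ge\rho/2$, and the convexity of $s\mapsto s^p$ gives
$$\mathcal E_{Y_\pm}(f)\ge p(\rho/2)^{p-1}\big(\|Y_\pm-f\|-d(S\pm h)\big).$$
By the triangle inequality, $\|Y_+-f\|+\|Y_--f\|\ge2d(S)$. Lemmas 3.1 and 3.2 now yield (3.1).

Next, we construct $S_0=T,S_1,\dots,S_N$ with $|S_n-T|\le n\tau b$. Given $S_n$ with $n<N$, choose $g_n\in F$ such that $\|S_n+\sigma\xi-g_n\|\le d(S_n)+\tau\sigma$, and set
$$u_n=S_n-g_n,\qquad S_{n+1}=S_n+\tau u_n.$$
We have $|u_n|\le b$, so $|S_n\pm\tau u_n-T|\le(n+1)\tau b\le\eta/2$. Using $g_n$ as a competitor,
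$$d(S_n-\tau u_n)\le\|(1-\tau)(u_n+\sigma\xi)+\tau\sigma\xi\|\le d(S_n)-\tau\|u_n\|+3\tau\sigma.$$
Together with (3.1) for $h=\tau u_n$, this shows that
$$d(S_{n+1})\ge d(S_n)+\tau\|u_n\|-3\tau\sigma-a'.$$
Since $\xi$ is centered, Jensen's inequality gives $d(T)\ge\rho$. Summing over $n$ and writing $\Lambda=\tau\sum_{n<N}\|u_n\|$, we get
$$d(S_N)\ge\rho+\Lambda-\sigma-Na'.\tag{3.2}$$

On the other hand, $\rho/2\le\|u_n\|\le b$, so $t\rho/2\le\Lambda\le\eta/2\le\rho$. Also $\|S_N-T\|\le\Lambda$. Lemma 3.3 therefore gives
$$d(S_N)\le\rho+(1-2\gamma)\Lambda+\sigma.$$
Comparing this with (3.2),
$$Na'\ge2\gamma\Lambda-2\sigma\ge\gamma\rho t/2.$$
Finally, $N\le16\pi b\sqrt k/(\gamma\rho)$, and hence
$$a\ge c(p,R)\frac{\eta\gamma^2\rho^{p+1}}{\sqrt k}=c'(p,R)\frac{\eta\Delta^{2r}\rho^{p+1-2r}}{\sqrt k}.$$
The theorem follows because $p+1-2r<0$ and $\rho\le b$. □

Nonatomicity was used only through Lemma 3.1. In the agnostic problem, the same bound therefore holds for every $\mu$.

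### B. The Squared Loss

Now let $p=2$. For a partition of $\Omega$ into sets $A_1,\dots,A_m$ of measures $\mu_j>0$, put $e_j=\mathbf 1_{A_j}/\sqrt{\mu_j}$ and $v(f)=(P(fe_j))_{j\le m}$. We write $|\cdot|$ for the Euclidean norm, and $g,g'$ for independent standard Gaussian vectors in $\mathbb R^m$. Note that $|v(f)|\le1$ for $f\in F$.

Consider the following random agnostic problem. Draw independent $h_1,\dots,h_m$ such that $(1+h_j)/2$ has the Beta distribution with both parameters equal to $\varphi k\mu_j/2$. Given these, let
$$Y=T(X)+\eta\xi,\qquad\xi\in\{-1,1\},\qquad\mathbb E(\xi\mid X)=h_j\ \text{ on }\{X\in A_j\}.$$
Let $\theta=(\sqrt{k\mu_j}\,h_j)_{j\le m}$, and let $\bar\theta$ be the conditional expectation of $\theta$ given the sample $(X_i,Y_i)_{i\le k}$.

*Lemma 3.4:* Fix the partition. As $k\to\infty$, uniformly over 1-Lipschitz functions $\Psi:\mathbb R^m\to\mathbb R$,
$$\mathbb E\Psi(\theta)-\mathbb E\Psi(\varphi^{-1/2}g)\to0,\qquad\mathbb E\Psi(\bar\theta)-\mathbb E\Psi(\varphi^{-3/2}g)\to0.$$

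*Proof:* We have $\mathbb Eh_j^2=1/(\varphi k\mu_j+1)$, so $\mathbb E|\bar\theta|^2\le\mathbb E|\theta|^2\le m/\varphi$. With bounded second moments, convergence in law implies convergence in the Wasserstein distance $W_1$, which is the assertion. It remains to identify the limit laws.

The density of $\theta_j$ is proportional to $(1-x^2/(k\mu_j))^{\varphi k\mu_j/2-1}$ on $|x|<\sqrt{k\mu_j}$. Thus $\theta$ converges in law to $\varphi^{-1/2}g$.

Let $n_j$ be the number of sample points in $A_j$, and put $Z_j=k^{-1/2}\sum_i\xi_ie_j(X_i)$. The posterior is again a product of Beta laws, and its mean gives
$$\bar\theta_j=\frac{Z_j}{\varphi+n_j/(k\mu_j)}.$$
Conditionally on $\theta$, the vector $Z$ is a normalized sum of independent, uniformly bounded vectors. It has mean $\theta$ and covariance $I-\theta\theta^{\mathsf T}/k$. By Lindeberg's theorem, the conditional law of $Z-\theta$ tends to that of $g'$ along every bounded sequence of values of $\theta$. Also $n_j/(k\mu_j)\to1$ in probability. Hence $\bar\theta$ converges in law to $(\varphi^{-1/2}g+g')/(1+\varphi)$. Since $1+\varphi=\varphi^2$, this vector has the law of $\varphi^{-3/2}g$. □

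*Proof of Theorem 1.3:* For part 1), define
$$\Psi_k(x)=\sup_{f\in F}\Big(\langle x,v(f)\rangle-\frac{\sqrt k}{2\eta}\mathcal E_T(f)\Big).$$
This function is convex and 1-Lipschitz. It satisfies $\Psi_k(0)=0$ and $\Psi_k(x)\ge\sup_{f\in V(T)}\langle x,v(f)\rangle$. Expanding the square, for fixed $\theta$ we have
$$\frac{\sqrt k}{2\eta}\mathcal E_Y(f)=\Psi_k(\theta)-\Big(\langle\theta,v(f)\rangle-\frac{\sqrt k}{2\eta}\mathcal E_T(f)\Big).$$
Put $f=\hat f$, and condition on the sample and on the randomness of the algorithm. The conditional expectation of the last bracket is at most $\Psi_k(\bar\theta)$. Applying Lemma 3.1 for each $\theta$, and then Lemma 3.4,
$$\frac{\sqrt k}{2\eta}\mathcal R_k(T,\eta)\ge\mathbb E\Psi_k(\theta)-\mathbb E\Psi_k(\bar\theta)=\mathbb E\Psi_k(\varphi^{-1/2}g)-\mathbb E\Psi_k(\varphi^{-3/2}g)+o(1).$$
Convexity gives $\Psi_k(x/\varphi)\le\Psi_k(x)/\varphi$, and $1-1/\varphi=\varphi^{-2}$. The right side is therefore at least
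$$\varphi^{-5/2}\,\mathbb E\sup_{f\in V(T)}\langle g,v(f)\rangle+o(1).$$
This expectation is the Gaussian width of the orthogonal projection of $V(T)$ onto the span of the $e_j$. For a finite $V_0\subset V(T)$, a suitable partition makes this projection arbitrarily close to the identity on $V_0$. Hence the lower limit in part 1) is at least $2\kappa\eta\,w(V_0)$. It remains to take the supremum over $V_0$.

For part 2), let $F_\eta=\{f\in F:\mathcal E_T(f)<5\eta\}$ and $h=S-T$. Up to an additive constant, the risk of $f$ for the target $S$ is $\mathcal E_T(f)-2P(hf)$. Since $|P(hf)|\le\eta$, its infima over $F$ and over $F_\eta$ coincide.

The values $h(X_i)$ are observed, so an algorithm can minimize $\mathcal E_T(f)-2P_k(hf)$ over $F_\eta$ to any prescribed accuracy. Compare its output with a fixed $f\in F_\eta$, for which $(P_k-P)(hf)$ has mean zero. Symmetrization and contraction then give
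$$\mathcal R_k(T,\eta)\le\sup_{|h|\le\eta}2\,\mathbb E\sup_{f\in F_\eta}(P_k-P)(hf)\le4\eta\,\mathrm{Rad}_k(F_\eta).$$
For a bounded Donsker class, $\sqrt k\,\mathrm{Rad}_k(F_\eta)\to w(F_\eta)$. Moreover, $F$ is totally bounded in $L_2(\mu)$, and $(G_f)_{f\in F}$ has a continuous version with an integrable supremum [13, Secs. 2.1, 2.3, 2.9]. Being closed, $F$ is compact. Thus $\sup_{F_\eta}G_f$ decreases to $\sup_{V(T)}G_f$ as $\eta\downarrow0$, and $w(F_\eta)\to w(V(T))$.

For part 3), take $\mu_j=1/m$, $T=0$, and
$$F=\Big\{f_u=m^{-1/2}\sum_{j\le m}u_je_j:\ |u|=1\Big\}.$$
This class is bounded by 1, $V(T)=F$, and $w(F)=\mathbb E|g|/\sqrt m\to1$ as $m\to\infty$.

For $|S|\le\eta$, set $x=v(S)$, $\hat x=(P_k(Se_j))_{j\le m}$, and $z=\hat x-x$. For every fixed unit vector $u$ we have $\mathbb E\langle z,u\rangle^2\le\eta^2/k$, and so $\mathbb E|z|\le\eta\sqrt{m/k}$. Let the algorithm return $f_{\hat u}$, where $\hat u$ is a unit vector with $\hat x=|\hat x|\hat u$.

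If $x=0$, the excess risk vanishes. Otherwise, let $\alpha\in[0,\pi]$ be the angle between $\hat u$ and $u=x/|x|$. Then
$$\mathcal E_S(f_{\hat u})=\frac{2}{\sqrt m}|x|(1-\cos\alpha),\qquad|x|=|\hat x|\cos\alpha-\langle z,u\rangle,\qquad|\hat x|\sin\alpha\le|z|.$$
The maximum of $s^2(1-s)/(1+s)$ on $[0,1]$ is attained at $s=1/\varphi$ and equals $\kappa^2$. Hence $\cos\alpha(1-\cos\alpha)\le\kappa\sin\alpha$, and
$$|x|(1-\cos\alpha)\le\kappa|z|+2|\langle z,u\rangle|.$$
It follows that $\sqrt k\,\mathcal R_k(0,\eta)\le2\eta(\kappa+2/\sqrt m)$ for every $k$. Letting $m\to\infty$ proves part 3). □

### C. Empirical Minimization

Here $\mu$ and $p$ are arbitrary again. Put $U=b^p$ and $L=pb^{p-1}$. All losses below take values in $[0,U]$ and are $L$-Lipschitz in each argument. In particular, $\varepsilon\le U$. The first lemma is a variant of [10, Cor. 3.5].

*Lemma 3.5:* Let $f_*\in V(T)$, $0<\lambda\le1/2$, and $S=(1-\lambda)T+\lambda f_*$. Then every $f\in F$ satisfies
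$$\mathcal E_S(f)\ge c(p,R)\,\lambda\|f-f_*\|_2^r.$$

*Proof:* Set $x=(f-S)/(1-\lambda)$ and $y=f_*-T=(f_*-S)/(1-\lambda)$. Then $(1-\lambda)x+\lambda y=f-T$, whose $L_p$ norm is at least $\|y\|_p$. Integrating (2.2),
$$(1-\lambda)\big(\|x\|_p^p-\|y\|_p^p\big)\ge c\lambda\|f-f_*\|_r^r\ge c\lambda\|f-f_*\|_2^r.$$
The claim follows since $\mathcal E_S(f)\ge(1-\lambda)^p(\|x\|_p^p-\|y\|_p^p)$. □

Next comes a one-sided Sudakov bound for empirical means. Its proof uses Lindeberg's method with a smoothed maximum, as in [4] and [5].

*Lemma 3.6:* There are absolute constants $c_0,C_0>0$ with the following property. Let $M\ge2$, and let $q_1=0,q_2,\dots,q_M$ be centered functions bounded by $U$, with $\|q_i-q_j\|_2\ge\varepsilon$ for $i\ne j$. If $k\ge C_0(U/\varepsilon)^6\log M$, then
$$\Pr\Big(\max_jP_kq_j\ge c_0\varepsilon\sqrt{(\log M)/k}\Big)\ge0.4.$$

*Proof:* Let $G=(G_{q_j})_{j\le M}$ and $w=\mathbb E\max_jG_{q_j}$. We claim that
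$$\Pr\big(\max_jG_{q_j}\ge w/40\big)\ge0.45.\tag{3.3}$$
If some $\|q_j\|_2\ge w/4$, this holds because a standard Gaussian variable exceeds $0.1$ with probability greater than $0.45$. Otherwise, the Gaussian Poincaré inequality bounds the variance of the maximum by $w^2/16$, and (3.3) follows from Chebyshev's inequality.

By Sudakov's minoration, we can choose $c_0$ so that $a=c_0\varepsilon\sqrt{\log M}$ satisfies $3a\le w/40$. Put $\beta=(\log M)/a$ and $\Phi(x)=\beta^{-1}\log\sum_je^{\beta x_j}$, so that
$$\max_jx_j\le\Phi(x)\le\max_jx_j+a.$$
Fix a smooth $\chi$ with $\mathbf 1_{[3,\infty)}\le\chi\le\mathbf 1_{[2,\infty)}$, and let $J(x)=\chi(\Phi(x)/a)$. Then
$$\mathbf 1\{\max_jx_j\ge3a\}\le J(x)\le\mathbf 1\{\max_jx_j\ge a\}.\tag{3.4}$$
For $i=1,2,3$, the $i$th derivative of $s\mapsto\Phi(x+su)$ is $\beta^{i-1}$ times the $i$th cumulant of a variable bounded by $\|u\|_\infty$. By the chain rule, the third derivative of $s\mapsto J(x+su)$ is bounded in absolute value by $D\|u\|_\infty^3$, where $D=Ca^{-3}\log^2M$.

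Let $q=(q_j)_{j\le M}$ and $Z_n=n^{-1/2}\sum_{i\le n}q(X_i)$. After pairing its terms, $Z_{2n}$ is a sum of $n$ independent vectors with the same mean and covariance as the summands of $Z_n$. All these summands have sup-norm at most $U\sqrt{2/n}$. Replacing them one at a time and applying Taylor's formula gives
$$|\mathbb EJ(Z_n)-\mathbb EJ(Z_{2n})|\le DU^3/\sqrt n.$$
Sum over $n=k,2k,4k,\dots$ and use the central limit theorem in $\mathbb R^M$:
$$|\mathbb EJ(Z_k)-\mathbb EJ(G)|\le\frac{4DU^3}{\sqrt k}=C'\Big(\frac U\varepsilon\Big)^3\sqrt{\frac{\log M}k}.$$
For $C_0$ large, this is at most $0.05$. The lemma follows from (3.3) and (3.4). □

For $\delta>0$, define the balls and the gains
$$B_j=\{f\in F:\|f-f_j\|_2<\delta\},\qquad W_j=\sup_{f\in B_j}P_k(\ell_{f_j}-\ell_f).$$

*Lemma 3.7:* There are $c',c''>0$, depending only on $p$ and $R$, with the following property. If $\delta=c'\varepsilon$, $\mathrm{Rad}_k(F)\le c''\varepsilon^2$, and $\log M\le c''\varepsilon^2k$, then with probability at least $0.95$,
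$$\max_j|W_j-\mathbb EW_j|\le\frac{c_0\varepsilon}4\sqrt{\frac{\log M}k}.$$

*Proof:* Take $c''\le(c')^2$. The maps $s\mapsto(s-f_j(x))^2$ are 4-Lipschitz on $[-1,1]$. By symmetrization and contraction,
$$\mathbb E\sup_{f\in B_j}P_k(\ell_{f_j}-\ell_f)^2\le L^2\,\mathbb E\sup_{f\in B_j}P_k(f-f_j)^2\le L^2\big(\delta^2+8\,\mathrm{Rad}_k(F)\big)\le9L^2\delta^2.$$
Apply Theorem 2.1 to $kW_j$, with $v=9kL^2\delta^2$ and $s=c_0\varepsilon\sqrt{k\log M}/4$. We have
$$\frac{s^2}v=\frac{c_0^2\log M}{144L^2(c')^2},\qquad\frac sU\ge\frac{c_0\log M}{4U\sqrt{c''}}.$$
For small enough $c'$ and $c''$, each of the $M$ failure probabilities is at most $0.05/M$. □

We can now identify the bad target for empirical minimization.

*Proof of Theorem 1.4:* Relabel the functions so that $\mathbb EW_1=\min_j\mathbb EW_j$, and set
$$a=c_0\varepsilon\sqrt{\frac{\log M}k},\qquad\lambda=\frac a{8Lb},\qquad S=(1-\lambda)T+\lambda f_1.$$
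The functions $q_j=\ell_{f_1}-\ell_{f_j}$ are centered, because all the $f_j$ are best approximations. Since $\varepsilon\le U$, a small enough $c_1$ ensures that $\lambda\le1/2$ and that Lemmas 3.6 and 3.7 apply.

With probability at least $0.35$, both of their conclusions hold. On that event there is $i$ such that
$$P_kq_i\ge a,\qquad W_i-W_1\ge\mathbb EW_i-\mathbb EW_1-\frac a2\ge-\frac a2.$$
As $\inf_{f\in B_j}P_k\ell_f=P_k\ell_{f_j}-W_j$, it follows that
$$\inf_{f\in B_1}P_k\ell_f-\inf_{f\in B_i}P_k\ell_f=P_kq_i+W_i-W_1\ge\frac a2.$$
Replacing $T$ by $S$ changes every empirical loss by at most $Lb\lambda=a/8$. Therefore
$$\inf_{f\in B_1}P_k|f-S|^p\ge\inf_{f\in F}P_k|f-S|^p+\frac a4,$$
and no empirical minimizer for $S$ belongs to $B_1$. Every such minimizer thus has $\|\hat f-f_1\|_2\ge c'\varepsilon$, and Lemma 3.5 gives
$$\mathcal E_S(\hat f)\ge c\lambda(c'\varepsilon)^r=c_3\,\varepsilon^{r+1}\sqrt{\frac{\log M}k}.\qquad\square$$
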